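# Coresets for Schatten-$p$ Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Woodruff and Yasuda showed that $\ell_p$ regression with $d$ features has strong coresets of size $\mathrm{poly}(d/\varepsilon)$, however many responses there are. Their losses are the diagonal and single-column cases of the Schatten-$p$ loss on $m\times m$ matrices. We determine for which $p$ such results hold for the Schatten loss itself. Strong coresets of size independent of $m$ exist if and only if $p=2$. When all responses are zero, $\mathrm{poly}(d/\varepsilon)$ rows suffice if and only if $p$ is an even integer.

For the nuclear norm with zero responses and fixed $d$, the optimal size is $\Theta(\varepsilon^{-(d-1)/2})$. The upper bound holds for all norms simultaneously, so in this regime the nuclear norm is as hard to sparsify as any norm. For large $d$, we show that $d^{\Omega(1/\varepsilon)}$ rows are necessary. With nonzero responses, we show that $dm^{1-\gamma}$ rows are necessary at accuracy $m^{-\gamma}$, for every $\gamma>0$. The lower bounds extend to arbitrary data structures. As an application, we show that some $d$-dimensional subspaces of the nuclear norm embed with distortion $1+\varepsilon$ only into matrices of order $d^{\Omega(1/\varepsilon)}$.

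## 1 Introduction

A tall regression problem can often be replaced by a few reweighted rows. For $1\le p\le2$, every $n\times d$ matrix has $\tilde O(d/\varepsilon^2)$ weighted rows that preserve the $\ell_p$ norm on its column space [BLM89, Tal90, CP15], and this is nearly optimal for $p<2$ [LWW21, Li26]. Woodruff and Yasuda [WY24] proved that the same number of rows suffices for multiple $\ell_p$ regression with any number of responses. For $p>2$ they obtained $\tilde O(d^{p/2}/\varepsilon^p)$. They reach Euclidean losses by embedding $\ell_2$ into $\ell_p$. Recent work gives sharp bounds for related problems with Euclidean losses [LMW26, CKP26].

These results raise the question of what happens when the norm on the responses is not assembled from scalar problems.

### 1.1 Matrix-valued responses

Write $\|M\|_p$ for the Schatten-$p$ norm of a matrix, the $\ell_p$ norm of its singular values. The case $p=1$ is the nuclear norm. A *query* is a tuple $X=(X_1,\dots,X_d)$ of real $m\times m$ matrices, and we set $X(a)=\sum_j a(j)X_j$ for $a\in\mathbb R^d$. Given rows $a_i\in\mathbb R^d$ and responses $B_i\in\mathbb R^{m\times m}$, the objective of *Schatten-$p$ regression* is
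$$\sum_{i=1}^n f_i(X),\qquad f_i(X)=\|X(a_i)-B_i\|_p^p .$$
For diagonal matrices this is multiple $\ell_p$ regression. For matrices with a single nonzero column it is the Euclidean loss used for power means in [WY24].

**Definition 1.1 (Strong coreset).** Weights $s\in\mathbb R_{\ge0}^n$ are a *strong coreset* if $\sum_i s_if_i(X)=(1\pm\varepsilon)\sum_if_i(X)$ for every query $X$. The *size* of the coreset is the number of nonzero weights.

**Definition 1.2 (Subspace embedding).** The weights are a *Schatten-$p$ subspace embedding* for $a_1,\dots,a_n$ if they are a strong coreset for the responses $B_i=0$, for every $m$. Let $N_p(d,\varepsilon)$ be the least $N$ such that every finite list of rows in $\mathbb R^d$ has such an embedding of size at most $N$.

For diagonal queries, a scalar subspace embedding satisfies Definition 1.2 automatically. We show that general queries require far more rows.

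### 1.2 Subspace embeddings for Schatten norms

Let $\mathcal L_k(R)$ be the number of points of $\mathbb Z^k$ with Euclidean norm at most $R$. Our main result is the following.

**Theorem 1.3 (Lower bound for subspace embeddings).** Suppose that $p\ge1$ is not an even integer. There is $c_p>0$ such that, for all $d\ge2$ and $0<\varepsilon<1/2$,
$$N_p(d,\varepsilon)\ \ge\ \tfrac12\,\mathcal L_{d-1}\big(c_p\,\varepsilon^{-1/(p+1)}\big).$$

We complement it with an upper bound that does not depend on the norm.

**Theorem 1.4 (One embedding for all norms).** Let $p\ge1$, $d\ge2$, $0<\varepsilon<1/2$ and $a_1,\dots,a_n\in\mathbb R^d$. There are weights $s_i\ge0$ such that
$$\sum_i s_i\,\rho(a_i)^p=(1\pm\varepsilon)\sum_i\rho(a_i)^p$$
for every seminorm $\rho$ on $\mathbb R^d$. The number of nonzero weights is at most $(Cd/\varepsilon)^{(d-1)/2}$ for $p=1$, and at most $(Cpd^{p+1}/\varepsilon)^{(d-1)/2}$ for $p>1$.

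**Corollary 1.5.** There are absolute constants $c,C>0$ such that the following hold.

1. For all $d\ge2$ and $0<\varepsilon<1/2$,
$$\Big(\frac{c}{d\varepsilon}\Big)^{(d-1)/2}\le N_1(d,\varepsilon)\le\Big(\frac{Cd}{\varepsilon}\Big)^{(d-1)/2}.$$
2. We have $N_1(d,\varepsilon)\ge d^{c/\varepsilon}$ for $d^{-1/2}\le\varepsilon\le c$, and $N_1(d,1/d)=2^{\Omega(d)}$.
3. For fixed $p\ge1$, $N_p(d,\varepsilon)\le\mathrm{poly}(d/\varepsilon)$ if and only if $p$ is an even integer.

In the scalar problem with $p=1$, the exponent of $1/\varepsilon$ never exceeds $2$ and the dependence on $d$ is nearly linear. The exponent $(d-1)/2$ is instead that of the metric entropy of all convex bodies in $\mathbb R^d$ [Bro76]. For $d=2$ the scalar and matrix problems agree, because two-dimensional subspaces of Schatten-$p$ embed isometrically in $L_p$ [Hei25].

#### 1.2.1 Computing any function with four shifts

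The hard rows are the vectors $(1,x)$, where $x$ is a lattice point of norm at most $R$. For an arbitrary assignment of signs $\sigma(x)$, we construct queries whose costs reveal $\sigma(x)$. A coreset that drops many rows is then exposed by a suitable $\sigma$.

We start from an identity in the style of catalytic computation [BCK+14]. It is a matrix form of the idea behind Potechin's amortized branching programs [Pot17]. On a sufficiently large space, four shifts by $\pm x$, interleaved with gates that do not depend on $x$, multiply to $\sigma(x)I$. The product is a scalar matrix, so the size of the space does not dilute the answer.

#### 1.2.2 From shifts to norms

A query must be affine in $x$, whereas a shift has the form $e^{\mathrm iH_x}$ with $H_x$ linear in $x$. Most eigenvalues of $H_x$ are $O(R)$, regardless of $d$. On this window, the partial fraction expansion of $1/\sin z$ approximates $e^{\mathrm it}$ using $O(R)$ poles. The remaining eigenvalues cause an error of small rank. A related restriction to a typical window appears in work on matrix rigidity [AW17].

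Self-adjoint linearization (see, e.g., [And13]) then gives a Hermitian matrix that is affine in $x$ and only $O(R)$ times larger than the original space. Up to a perturbation of small rank, its signature records $\sigma(x)$. We extract the signature from Schatten-$p$ norms at a further cost of $R^p$, for a total of $R^{p+1}$. This last step is impossible for even $p$. The same exception is familiar from streaming lower bounds for Schatten norms [LW16].

### 1.3 Strong coresets for Schatten-$p$ regression

Theorem 1.4 bounds the size of subspace embeddings independently of $m$. No such bound survives once the responses are nonzero, even for $d=1$.

**Theorem 1.6 (Lower bounds for strong coresets).** Fix $p\ge1$ with $p\ne2$. There is $\varepsilon_p>0$ such that, for every $d\ge1$ and all sufficiently large $m$, strong coresets for Schatten-$p$ regression require the following sizes in the worst case.

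1. Size $\Omega(d\log m)$ at accuracy $\varepsilon_p$.
2. Size $d\,(\log m)^{\Omega(\log\log m/\log\log\log m)}$ at accuracy $\varepsilon_p$, if $p$ is not an even integer.
3. Size $d\,m^{1-\gamma}$ at accuracy $m^{-\gamma}$, for each fixed $\gamma\in(0,1)$, if $p$ is not an even integer.

For $p=2$, size $\tilde O(d/\varepsilon^2)$ suffices (see [WY24, Section 1.1.1]). Thus the Frobenius norm is the only Schatten-$p$ norm with dimension-free strong coresets.

For the nuclear norm, the general sparsification theorem of [JLLS23] gives size $\tilde O(dm^2/\varepsilon^2)$. Part 3 rules out $\mathrm{poly}(d/\varepsilon)\,m^{1-c}$ for every $c>0$. Parts 2 and 3 use locally decodable codes, which were used earlier to obstruct cotype in tensor products [BNR12].

The lower bounds in Theorems 1.3 and 1.6 also hold for signed weights. Up to constants, they also bound the number of bits in any data structure that approximates the cost of all queries (Lemma 2.2).

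### 1.4 Applications: dimension reduction in Schatten classes

Every $d$-dimensional subspace of $L_1$ embeds with distortion $1+\varepsilon$ into $\ell_1^m$ with $m=O(\varepsilon^{-2}d\log d)$ [Tal90]. Dimension reduction in the nuclear norm was studied by Naor, Pisier and Schechtman [NPS20]. Regev and Vidick [RV20] showed that matrices of exponential order may be needed when $\varepsilon$ is polynomially small in $d$. We obtain a bound for every $\varepsilon$.

**Theorem 1.7.** Suppose that $p\ge1$ is not an even integer, and let $d\ge3$ and $0<\varepsilon<1/2$. There is a space $E$ of real matrices with $\dim E\le d$ that has the following property. If a linear map $\Psi:E\to\mathbb R^{m\times m}$ satisfies $\|\Psi M\|_p^p=(1\pm\varepsilon)\|M\|_p^p$ on $E$, then
$$m^2\ \ge\ \frac{\mathcal L_{d-2}(c_p\,\varepsilon^{-1/(p+1)})}{d\log_2(1+p/\varepsilon)} .$$

For $p=1$ and small fixed $\varepsilon$, this gives $m\ge d^{\Omega(1/\varepsilon)}$. Hence there is no analogue of Talagrand's theorem with $m\le C(\varepsilon)d^K$, for any function $C(\varepsilon)$ and constant $K$.

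### 1.5 Open directions

Our bounds for $p=1$ and fixed $d$ are tight. Gaps remain in the other regimes.

**Question 1.8.** Is $N_1(d,\varepsilon)\le d^{O(1/\varepsilon)}$? For fixed $d$ and $p>1$ not an even integer, is $(d-1)/(p+1)$ the correct exponent of $1/\varepsilon$?

**Question 1.9.** Among bounds $\mathrm{poly}(d/\varepsilon)\,m^{\alpha}$ for nuclear norm strong coresets, what is the infimum of the admissible $\alpha$? It lies in $[1,2]$.

## 2 Preliminaries

We write $\|M\|_{\mathrm{op}}$ and $\|M\|_F$ for the operator and Frobenius norms, and $|a|_p$ for the $\ell_p$ norm of a vector. The *signature* $\mathrm{sig}(Y)$ of a Hermitian matrix is its number of positive eigenvalues minus its number of negative eigenvalues. Constants $c_p,C_p$ depend only on $p$.

We use complex matrices freely. Replacing each entry by the usual real $2\times2$ block is a real-linear map that multiplies $\|\cdot\|_p^p$ by $2$. Padding with zeros increases $m$ without changing any cost.

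All of our lower bounds go through the following notion.

**Definition 2.1 (Shattering).** An instance with $n$ rows is *shattered at cost $\Lambda$* if, for each $\sigma\in\{\pm1\}^n$, there is a finite signed measure $\nu$ on queries such that
$$\sigma_i\int f_i\,d\nu\ge1\quad\text{and}\quad\int f_i\,d|\nu|\le\Lambda\qquad\text{for every }i\in[n].$$

**Lemma 2.2.** Suppose that an instance is shattered at cost $\Lambda\le1/(8\varepsilon)$. Then every strong coreset has size at least $n/2$, even if signed weights are allowed.

Moreover, consider a data structure that is given any subset of the rows and, with probability $2/3$, estimates the cost of that subset on all queries within $1\pm\varepsilon$. It must use $\Omega(n)$ bits.

*Proof.* Given a coreset $s$, choose $\sigma$ with $\sigma_i(s_i-1)=|s_i-1|$, and take the corresponding measure $\nu$. Then
$$\sum_i|s_i-1|\le\int\sum_i(s_i-1)f_i\,d\nu\le\varepsilon\int\sum_if_i\,d|\nu|\le\varepsilon\Lambda n\le n/8 .$$
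Each zero weight contributes $1$ to the left side, which proves the first claim.

For the second, fix the randomness so that the data structure succeeds on at least half of the subsets. If two of these subsets have the same memory state, their costs differ by at most $2\varepsilon\sum_if_i$ on every query. The same calculation, applied to the difference of their indicator vectors, shows that they differ in at most $n/4$ rows. A Hamming ball of radius $n/4$ has at most $2^{0.82n}$ points, so there are at least $2^{0.18n-1}$ states. ∎

## 3 Reading a sign from Schatten norms

### 3.1 Signatures

**Lemma 3.1.** There is an absolute constant $\delta_0>0$ for which the following holds. Suppose that $p\ge1$ is not an even integer, and let $L\ge1$. There is a finite signed measure $\nu$ on $\mathbb R$, depending only on $p$ and $L$, with the following property.

Let $r\ge1$ and $\sigma\in\{\pm1\}$. Let $Y$ be Hermitian of order at most $Lr$, with $\|Y\|_p^p\le Lr$. Suppose that a Hermitian perturbation of rank at most $\delta_0r$ turns $Y$ into an orthogonal direct sum $Y_1\oplus Y_2$, where

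- $Y_1$ is invertible, $\mathrm{sig}(Y_1)=\sigma r$ and $\|Y_1^{-1}\|_F\le L\sqrt r$;
- the spectrum of $Y_2$, counted with multiplicity, is symmetric about zero. The block $Y_2$ may be empty.

Then
$$\sigma\int\|Y-cI\|_p^p\,d\nu(c)\ge\frac r2,\qquad\int\|Y-cI\|_p^p\,d|\nu|(c)\le C_pL^{p+1}r .$$

*Proof.* Fix a real even Schwartz function $\kappa$ such that $\hat\kappa(\xi)=\int\kappa(x)e^{-\mathrm ix\xi}dx$ is compactly supported and equals $1$ near zero. Let $\Phi(x)=2\int_0^x\kappa$. This function is odd, and for an absolute constant $C_0\ge1$,
$$\int|\Phi'|\le C_0,\qquad|\Phi(x)|\le C_0|x|,\qquad|\Phi(x)-\mathrm{sgn}(x)|\le C_0/x^2 .\tag{1}$$

The function $\psi(x)=\Phi(x)-\Phi(x/2)$ is Schwartz, and $\hat\psi$ has compact support that avoids zero. Away from zero, the distributional Fourier transform of $|x|^p$ is $-2\Gamma(p+1)\sin(\pi p/2)|\xi|^{-p-1}$ [GS64]. This is nonzero because $p$ is not an even integer. Dividing $\hat\psi$ by it and inverting gives a real Schwartz function $g$ with
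$$\psi(x)=\int|x-c|^pg(c)\,dc .$$

Let $\lambda_j=2^j/(L\sqrt{6C_0})$, and let $J=O(\log 2L)$ be the least index with $\lambda_J\ge6C_0L$. Telescoping gives
$$\Phi(x/\lambda_0)-\Phi(x/\lambda_J)=\sum_{j=0}^{J-1}\lambda_j^{-p}\int|x-\lambda_jc|^pg(c)\,dc=:\int|x-c|^p\,d\nu(c).\tag{2}$$
The measure defined by this formula satisfies $\int(1+|c|^p)\,d|\nu|=O_p(\lambda_0^{-p}+J)=O_p(L^p)$. Since $\|Y-cI\|_p^p\le2^{p-1}Lr(1+|c|^p)$, the second conclusion follows.

For the first, sum (2) over the eigenvalues of $Y$ to get
$$\int\|Y-cI\|_p^p\,d\nu=\operatorname{tr}\Phi(Y/\lambda_0)-\operatorname{tr}\Phi(Y/\lambda_J).$$
We compare this with $\sigma r$ in three steps, each using one bound from (1).

- Hölder's inequality gives $\|Y\|_1\le Lr$, so the second trace has magnitude at most $C_0Lr/\lambda_J\le r/6$.
- By interlacing, the perturbation changes the eigenvalue counting function by at most $\delta_0r$ at each point. It therefore changes the first trace by at most $C_0\delta_0r$. This equals $r/6$ for $\delta_0=1/(6C_0)$.
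- Since $\Phi$ is odd, $\operatorname{tr}\Phi(Y_2/\lambda_0)=0$. Also $|\operatorname{tr}\Phi(Y_1/\lambda_0)-\sigma r|\le C_0\lambda_0^2\|Y_1^{-1}\|_F^2\le r/6$.

The total error is at most $r/2$. ∎

### 3.2 Linearizing products

A *stage* on $\mathbb C^r$ is a triple $(M,U,V)$ with $M\in\mathbb C^{b\times b}$ and $U,V\in\mathbb C^{b\times r}$, for some $b$. If $M$ is invertible, the *transfer matrix* of the stage is $W=V^*M^{-1}U$. For $\ell\ge1$, the stage has *length at most $\ell$* if
$$\|M^{-1}\|_F\le\ell\sqrt r,\qquad\|M^{-1}U\|_{\mathrm{op}}^2\le\ell,\qquad\|V^*M^{-1}\|_{\mathrm{op}}^2\le\ell .$$

The *series connection* of stages $(M_j,U_j,V_j)$, $j=1,\dots,k$, is the following stage $(M,U,V)$. The matrix $M$ is block lower bidiagonal, with blocks $M_j$ at $(j,j)$ and $-U_jV_{j-1}^*$ at $(j,j-1)$. The matrix $U$ has $U_1$ as its first block, $V$ has $V_k$ as its last block, and their other blocks vanish.

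**Lemma 3.2.** Suppose that each stage has length at most $\ell$, and that every product $W_jW_{j-1}\cdots W_l$ has operator norm at most $2$. Then the series connection has transfer matrix $W_k\cdots W_1$ and length at most $4k\ell$.

*Proof.* The diagonal blocks of $M^{-1}$ are $M_j^{-1}$. For $j>l$, its $(j,l)$ block is
$$M_j^{-1}U_j\,W_{j-1}\cdots W_{l+1}\,V_l^*M_l^{-1},$$
which has rank at most $r$ and operator norm at most $2\ell$. This gives the transfer matrix and the bound $\|M^{-1}\|_F\le2k\ell\sqrt r$. Each of the $k$ blocks of $M^{-1}U$, and of $V^*M^{-1}$, has operator norm at most $2\sqrt\ell$. ∎

To a stage we associate the Hermitian matrix
$$\mathcal B(M,U,V)=\begin{pmatrix}0&M&U\\M^*&0&-V\\U^*&-V^*&0\end{pmatrix}.$$

**Lemma 3.3.** Suppose that a stage has length at most $\ell$, and that $\|W-\sigma I\|_F^2\le\eta r$ with $\sigma\in\{\pm1\}$. Then a Hermitian perturbation of rank at most $4\eta r$ turns $\mathcal B(M,U,V)$ into an invertible matrix $Y_1$ with $\mathrm{sig}(Y_1)=\sigma r$ and $\|Y_1^{-1}\|_F\le5\ell\sqrt r$.

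*Proof.* Let $K=\begin{pmatrix}0&M\\M^*&0\end{pmatrix}$ and $Q=\begin{pmatrix}U\\-V\end{pmatrix}$. The Schur complement of $K$ is $-Q^*K^{-1}Q=W+W^*$. At most $4\eta r$ of its eigenvalues are farther than $1$ from $2\sigma$. Move those eigenvalues to $2\sigma$ by changing the bottom right block. Call the resulting matrix $Y_1$ and the new Schur complement $S$.

The matrix $Y_1$ is congruent to $K\oplus S$, and $\mathrm{sig}(K)=0$. Hence $\mathrm{sig}(Y_1)=\sigma r$. Moreover,
$$Y_1^{-1}=(K^{-1}\oplus0)+\begin{pmatrix}-K^{-1}Q\\I\end{pmatrix}S^{-1}\begin{pmatrix}-K^{-1}Q\\I\end{pmatrix}^* .$$
We have $\|S^{-1}\|_F\le\sqrt r$ and $\|K^{-1}Q\|_{\mathrm{op}}^2\le2\ell$. Therefore $\|Y_1^{-1}\|_F\le(\sqrt2\,\ell+1+2\ell)\sqrt r\le5\ell\sqrt r$. ∎

## 4 Lower bounds for subspace embeddings

### 4.1 A stage for the exponential

**Lemma 4.1.** For each $\delta\in(0,1)$ there is $C_\delta\ge1$ with the following property. For every $T\ge1$ there are a matrix $D$ of order at most $C_\delta T$ and vectors $u,v$, with $\|D\|_{\mathrm{op}},|u|_2,|v|_2\le C_\delta$, such that for all $t\in[-T,T]$:

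- the stage $(D+(t/T)I,u,v)$ on $\mathbb C$ has length at most $C_\delta T$;
- its transfer $w(t)$ satisfies $|w(t)-e^{\mathrm it}|\le\delta$.

*Proof.* For $z=t+\mathrm iy$,
$$\frac{\mathrm ie^y}{2\sin z}=\frac{e^{\mathrm it}}{1-e^{2\mathrm it-2y}} .$$
Choose $y\ge1$, depending only on $\delta$, so that this is within $\delta/2$ of $e^{\mathrm it}$ for all real $t$.

Next use the expansion $1/\sin z=\sum_{j\in\mathbb Z}(-1)^j/(z-\pi j)$. Let $J=\lceil2e^yT/\delta\rceil$. For $|t|\le T$ and $|j|>J$ we have $|z-\pi j|\ge2|j|$. Pairing consecutive terms bounds each of the two tails by $\sum_{j>J}\pi/(4j^2)\le1/J$. Hence
$$w(t)=\frac{\mathrm ie^y}2\sum_{|j|\le J}\frac{(-1)^j}{z-\pi j}$$
is within $\delta$ of $e^{\mathrm it}$. It is the transfer of the stage given by
$$D=\operatorname{diag}\Big(\frac{\mathrm iy-\pi j}{T}\Big)_{|j|\le J},\qquad u_j=\frac{(-1)^j\,\mathrm ie^y}{2\sqrt T},\qquad v_j=\frac1{\sqrt T}.$$
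The bounds on $D,u,v$ are immediate. The length bound holds because $\sum_{j\in\mathbb Z}|z-\pi j|^{-2}=O(1)$ when $y\ge1$. ∎

### 4.2 Shattering the lattice points

**Proposition 4.2.** Suppose that $p\ge1$ is not an even integer. Let $k\ge1$ and $R\ge1$. The rows
$$\{(1,x):x\in\mathbb Z^k,\ |x|_2\le R\},$$
with zero responses, are shattered at cost $C_pR^{p+1}$. The constant does not depend on $k$.

*Proof.* Choose an odd integer $q>2R$. The lattice points are distinct in $G=\mathbb Z_q^k$, so any assignment of signs to them extends to a function $\sigma:G\to\{\pm1\}$.

**The four shifts.** Let $r=|G|2^{|G|}$. Index a basis of $\mathbb C^r$ by the pairs $(y,h)$ with $y\in G$ and $h:G\to\{\pm1\}$. Define unitaries
$$P_xe_{y,h}=e_{y+x,h},\qquad Ze_{y,h}=h(y)e_{y,h},\qquad Fe_{y,h}=e_{y,h'},\quad\text{where }h'(z)=h(z)\sigma(z-y).$$
The matrix $P_{-x}ZP_x$ multiplies $e_{y,h}$ by $h(y+x)$. The involution $F$ keeps $y$ fixed and multiplies the entry $h(y+x)$ by $\sigma(x)$. Therefore
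$$(FP_{-x})(ZP_x)(FP_{-x})(ZP_x)=\sigma(x)I.\tag{3}$$

Write the shift in the $j$th coordinate as $e^{\mathrm i\Theta_j}$, where $\Theta_j$ is Hermitian with spectrum in $(-\pi,\pi)$. The $\Theta_j$ commute, so $P_x=e^{\mathrm iH_x}$ for $H_x=\sum_jx_j\Theta_j$.

A uniformly random eigenvalue of $H_x$ is distributed as $\sum_jx_j\theta_j$. Here the $\theta_j$ are independent and uniform on the symmetric set $\{2\pi l/q:l\in\mathbb Z,\ |l|<q/2\}$. By independence and Khintchine's inequality,
$$\|H_x\|_F^2\le\pi^2R^2r,\qquad\|H_x\|_p^p\le(\pi\sqrt p\,R)^pr.\tag{4}$$

**The query.** Fix an absolute constant $0<\delta\le1/6$ with $528\delta^2\le\delta_0$. Take $D,u,v$ from Lemma 4.1 with $T=\pi R/\delta$. Let $(H_j,G_j)$ be $(H_x,Z)$ for $j=1,3$, and $(-H_x,F)$ for $j=2,4$. Define four stages by
$$M_j=D\otimes I+I\otimes H_j/T,\qquad U_j=u\otimes I,\qquad V_j=v\otimes G_j^* .$$
Let $Y_\sigma(x)$ be the matrix $\mathcal B$ of their series connection.

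This matrix is affine in $x$ and has order $O(Rr)$. Its constant part has operator norm $O(1)$. The nonzero singular values of its linear part are those of $H_x/T$, each repeated $O(R)$ times. Thus (4) gives $\|Y_\sigma(x)\|_p^p=O_p(Rr)$.

**Removing the large eigenvalues.** Fix $x$, and let $\Pi$ be the spectral projection of $H_x$ onto $[-T,T]$. By (4), $\operatorname{rank}(I-\Pi)\le\delta^2r$. For the analysis only, replace each $U_j$ by $u\otimes\Pi$ and each $V_j$ by $v\otimes\Pi G_j^*$. These are eight changes of rank at most $\delta^2r$, and each occurs twice in $Y_\sigma(x)$. The resulting perturbation has rank at most $16\delta^2r$.

Each $M_j$ commutes with $I\otimes\Pi$. After the replacement, the parts of the $M_j$ acting on $\ker(I\otimes\Pi)$ are disconnected from everything else. They form a direct summand $Y_2$ of the shape $\begin{pmatrix}0&N\\N^*&0\end{pmatrix}$, whose spectrum is symmetric.

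The other summand is the matrix $\mathcal B$ of the series connection of the four stages restricted to the range of $I\otimes\Pi$. Diagonalizing $H_j$ and applying Lemma 4.1 shows that each restricted stage has length $O(R)$. Its transfer matrix is $W_j=G_jw(H_j)\Pi$, so
$$\|W_j\|_{\mathrm{op}}\le1+\delta,\qquad\|W_j-G_je^{\mathrm iH_j}\|_F^2\le\delta^2r+\operatorname{rank}(I-\Pi)\le2\delta^2r .$$
Since $(1+\delta)^4\le2$, Lemma 3.2 shows that the series connection has length $O(R)$. Telescoping against (3) gives
$$\|W_4W_3W_2W_1-\sigma(x)I\|_F^2\le(8\sqrt2\,\delta)^2r=128\delta^2r .$$
By Lemma 3.3, a further perturbation of rank at most $512\delta^2r$ turns this summand into a matrix $Y_1$ with $\mathrm{sig}(Y_1)=\sigma(x)r$ and $\|Y_1^{-1}\|_F=O(R\sqrt r)$.

**Conclusion.** The two perturbations have total rank at most $\delta_0r$. Lemma 3.1 therefore applies to $Y_\sigma(x)$ with $L=O_p(R)$. Multiplying its measure by $2/r$, we obtain a single measure $\nu$, independent of $\sigma$ and $x$, such that
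$$\sigma(x)\int\|Y_\sigma(x)-cI\|_p^p\,d\nu(c)\ge1,\qquad\int\|Y_\sigma(x)-cI\|_p^p\,d|\nu|(c)\le C_pR^{p+1}.\tag{5}$$
For each $c$, the matrix $Y_\sigma(x)-cI$ is linear in the row $(1,x)$, so it defines a query. ∎

*Proof of Theorem 1.3.* Take $k=d-1$, and choose $R$ so that $C_pR^{p+1}=1/(8\varepsilon)$. If $R\ge1$, apply Proposition 4.2 and Lemma 2.2. Otherwise $\mathcal L_k(R)=1$ and the claim is trivial. ∎

## 5 Lower bounds for strong coresets

It is enough to shatter $n$ rows with $d=1$ and $a_i=1$. In each construction below, the measure is the image of a fixed measure under a map that depends on $\sigma$. We can thus encode a separate sign pattern in each coefficient $X_j$. This shatters the $dn$ rows $(e_j,B_i)$ at the same cost.

*Proof of Theorem 1.6, part 1.* Let $m=2^n$, and index a basis by $h\in\{\pm1\}^n$. Set $B_ie_h=h_ie_h$ and $X_\sigma e_h=e_{\sigma h}$, where $\sigma h$ is the coordinatewise product. These matrices are symmetric involutions, and $X_\sigma B_i=\sigma_iB_iX_\sigma$.

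If $\sigma_i=-1$, then $(X_\sigma-B_i)^2=2I$, so $f_i(X_\sigma)=2^{p/2}m$. If $\sigma_i=1$, then $(X_\sigma-B_i)^2=2I-2X_\sigma B_i$. In this case $X_\sigma B_i$ is a symmetric involution of trace zero, so $f_i(X_\sigma)=2^{p-1}m$.

Put mass $1/(m(2^{p-1}-2^{p/2}))$ at $X_\sigma$ and the opposite mass at $X_{-\sigma}$. For $p\ne2$, this shatters the instance at a cost depending only on $p$. Lemma 2.2 completes the proof. ∎

The remaining parts follow from a reduction to local decoding.

**Lemma 5.1.** Suppose that $p\ge1$ is not an even integer. Suppose that there are words $c_\sigma\in\{\pm1\}^r$, for $\sigma\in\{\pm1\}^n$, and permutations $\pi_{i,1},\dots,\pi_{i,k}$ of $[r]$, for $i\in[n]$, such that
$$\prod_{j=1}^kc_\sigma(\pi_{i,j}(y))=\sigma_i\qquad\text{for all }\sigma,i,y .$$
Then some instance with $n$ rows, $d=1$ and $m=(2k+1)r$ is shattered at cost $C_pk^{p+1}$.

*Proof.* Let $D_\sigma=\operatorname{diag}(c_\sigma)$ and $P_{i,j}e_y=e_{\pi_{i,j}(y)}$. The stage $(D_\sigma,P_{i,j},P_{i,j})$ has length at most $1$. Its transfer matrix is diagonal, with entries $c_\sigma(\pi_{i,j}(y))$. By Lemma 3.2, the series connection over $j$ has transfer matrix $\sigma_iI$ and length at most $4k$.

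The associated matrix $\mathcal B$ has order $(2k+1)r$ and operator norm at most $4$. It equals $X_\sigma-B_i$, where $X_\sigma$ collects the blocks $D_\sigma$ and $-B_i$ collects all other blocks. Apply Lemma 3.3 with $\eta=0$, and then Lemma 3.1 with $L=O_p(k)$. Multiplying the measure by $2/r$ shows that the queries $X_\sigma-cI$ shatter the instance. ∎

In the next two proofs, $\chi$ is a nontrivial additive character of a field of characteristic two. It takes values in $\{\pm1\}$.

*Proof of Theorem 1.6, part 2.* We use Efremenko's matching vector codes [Efr12]. Grolmusz [Gro00] constructs
$$n=\exp\big(\Omega(\log^2h/\log\log h)\big)$$
vectors $u_i\in\mathbb Z_{15}^h$ such that $\langle u_i,u_j\rangle=0$ if and only if $i=j$. Let $\omega$ generate $\mathbb F_{16}^*$. Choose $\mu_j\in\mathbb F_{16}$ with $\chi(\mu_j)=\sigma_j$, and set $g(z)=\sum_j\mu_j\omega^{\langle u_j,z\rangle}$. Summing geometric series, and using $15=1$ in $\mathbb F_{16}$, gives
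$$\sum_{l\in\mathbb Z_{15}}g(z+lu_i)=\mu_i\,\omega^{\langle u_i,z\rangle}.$$

Define $c_\sigma(z,b)=\chi(b\,g(z))$ on $\mathbb Z_{15}^h\times\mathbb F_{16}$. For each $l\in\mathbb Z_{15}$, use the two permutations
$$(z,b)\mapsto(z+lu_i,\ b),\qquad(z,b)\mapsto(z+lu_i,\ b+\omega^{-\langle u_i,z\rangle}).$$
The product of the thirty resulting entries is $\chi(\mu_i)=\sigma_i$. Lemma 5.1 applies with $k=30$ and $r=16\cdot15^h$. Take $h=\Theta(\log m)$ and apply Lemma 2.2. ∎

*Proof of Theorem 1.6, part 3.* We use Reed–Muller codes. Let $q\ge4$ be a power of two. The polynomials of total degree at most $q-2$ on $\mathbb F_q^h$ form a space of functions of dimension $n=\binom{h+q-2}{h}$. Hence there are points $x_1,\dots,x_n$ at which their values can be prescribed freely.

Choose such a polynomial $g$ with $\chi(g(x_i))=\sigma_i$ for all $i$, and set $c_\sigma=\chi\circ g$. A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$. Therefore
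$$\prod_{\lambda\in\mathbb F_q^*}c_\sigma(x_i+\lambda y)=\sigma_i\qquad\text{for every }y\in\mathbb F_q^h .$$
Each map $y\mapsto x_i+\lambda y$ is a permutation, so Lemma 5.1 applies with $k=q-1$ and $r=q^h$.

Fix $h$ with $(p+2)/(h+1)\le\gamma$. Let $q$ be the largest power of two with $2q^{h+1}\le m$. The shattering cost is $O_p(q^{p+1})=o(m^\gamma)$, while $n\ge(q-1)^h/h!\ge2m^{1-\gamma}$ for large $m$. Lemma 2.2 gives the claim. ∎

## 6 Upper bounds

We use three facts from convex geometry. The first two are classical [Sch14, Sections 8.2 and 5.1], and the third is the main theorem of [NNR20].

1. **Minkowski's theorem.** Let $a_1,\dots,a_n$ be nonzero, pairwise nonparallel vectors that span $\mathbb R^d$. There is an origin-symmetric polytope whose facets have outer normals $\pm a_i/|a_i|_2$ and areas $|a_i|_2$.
2. **Monotonicity of mixed volumes.** For a polytope $K$ and a seminorm $\rho$, let $V_\rho(K)$ be the sum over the facets of $K$ of the facet's area times $\rho$ of its outer unit normal. If $K\subseteq K'$, then $V_\rho(K)\le V_\rho(K')$.
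3. **Approximation by polytopes.** Let $K\subset\mathbb R^d$ be a convex body with centroid zero, and let $0<\eta<1/2$. There is a polytope $Q$ with at most $e^{O(d)}\eta^{-(d-1)/2}$ vertices such that $(1-\eta)K\subseteq Q\subseteq K$.

*Proof of Theorem 1.4.* We may discard zero rows and assume that the others span $\mathbb R^d$. If their span is a line, one row suffices.

**The case $p=1$.** Merge parallel rows, and let $K$ be the polytope from Fact 1. Then $V_\rho(K)=2\sum_i\rho(a_i)$. Apply Fact 3 to the polar body $K^\circ$ with $\eta=\varepsilon/(2d)$. By Carathéodory's theorem, each vertex of the approximating polytope lies in the convex hull of at most $d+1$ vertices of $K^\circ$. Let $Q$ be the convex hull of all these vertices of $K^\circ$ and their negatives.

The polytope $P=Q^\circ$ is symmetric and satisfies $K\subseteq P\subseteq(1-\eta)^{-1}K$. It has at most $(Cd/\varepsilon)^{(d-1)/2}$ facets, and their normals are among the $\pm a_i/|a_i|_2$. Define $s_i$ so that $s_i|a_i|_2$ is the area of the facet of $P$ with normal $a_i/|a_i|_2$, with $s_i=0$ if there is no such facet. Then $V_\rho(P)=2\sum_is_i\rho(a_i)$. By Fact 2,
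$$V_\rho(K)\le V_\rho(P)\le(1-\eta)^{-(d-1)}V_\rho(K)\le(1+\varepsilon)V_\rho(K).$$

**The case $p>1$.** Change coordinates so that the columns of the matrix with rows $a_i$ form an Auerbach basis of their span in $\ell_p^n$. The columns then have unit norm, so $\sum_i|a_i|_1^p\le d^p$. Extending the coordinate functionals to $\ell_p^n$ gives vectors $z_j$ with $|z_j|_{p/(p-1)}=1$ and $\sum_iz_j(i)a_i=e_j$.

Normalize a nonzero seminorm $\rho$ so that $\sum_i\rho(a_i)^p=1$. Hölder's inequality gives $\rho(e_j)\le1$, and hence $\rho(a)\le|a|_1$. The function
$$\tilde\rho(a)=\max_{0\le y\le1}\Big[p\,y^{p-1}\rho(a)+(p-1)(1-y^p)|a|_1\Big]=\frac{\rho(a)^p}{|a|_1^{p-1}}+(p-1)|a|_1$$
is a maximum of seminorms, so it is a seminorm. For $b_i=|a_i|_1^{p-1}a_i$, we have
$$\rho(a_i)^p=\tilde\rho(b_i)-(p-1)|b_i|_1 .$$
Apply the case $p=1$ to the rows $b_i$ with accuracy $\eta=\varepsilon/(2pd^p)$. The resulting weights do not depend on $\rho$, and they work for both $\tilde\rho$ and $|\cdot|_1$. The total error is at most $\eta(1+2(p-1)d^p)\le\varepsilon$. ∎

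*Proof of Corollary 1.5.* The map $a\mapsto\|X(a)\|_p$ is a seminorm, so Theorem 1.4 gives the upper bound in part 1. Counting the lattice points in an inscribed cube, and the $0/1$ vectors with $j$ ones, gives
$$\mathcal L_k(R)\ge(R/\sqrt k)^k,\qquad\mathcal L_k(R)\ge\binom kj\quad\text{for }j\le R^2 .$$
Together with Theorem 1.3, the first inequality proves the lower bound in part 1. The second proves part 2 on taking $j=\lfloor c'/\varepsilon\rfloor$ for a small constant $c'$.

If $p$ is not an even integer, the first inequality also gives $N_p(d,\varepsilon)=\Omega_{p,d}(\varepsilon^{-(d-1)/(p+1)})$. This rules out every bound $\mathrm{poly}(d/\varepsilon)$.

If $p$ is an even integer, then $\|X(a)\|_p^p$ is a linear function of the symmetric tensor $a^{\otimes p}$. By Carathéodory's theorem for cones, $\sum_ia_i^{\otimes p}$ is a nonnegative combination of at most $\binom{d+p-1}{p}$ of its terms. These weights preserve every cost exactly. ∎

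## References

- [And13] G. W. Anderson. Convergence of the largest singular value of a polynomial in independent Wigner matrices. *Ann. Probab.*, 2013.
- [AW17] J. Alman and R. Williams. Probabilistic rank and matrix rigidity. *STOC*, 2017.
- [BCK+14] H. Buhrman, R. Cleve, M. Koucký, B. Loff and F. Speelman. Computing with a full memory: catalytic space. *STOC*, 2014.
- [BLM89] J. Bourgain, J. Lindenstrauss and V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 1989.
- [BNR12] J. Briët, A. Naor and O. Regev. Locally decodable codes and the failure of cotype for projective tensor products. *Electron. Res. Announc. Math. Sci.*, 2012.
- [Bro76] E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. *Siberian Math. J.*, 1976.
- [CKP26] A. Carmel, R. Krauthgamer and N. Petruschka. Optimal stable coresets for geometric median via uniform sampling. arXiv:2606.30348, 2026.
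- [CP15] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.
- [Efr12] K. Efremenko. 3-query locally decodable codes of subexponential length. *SIAM J. Comput.*, 2012.
- [Gro00] V. Grolmusz. Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs. *Combinatorica*, 2000.
- [GS64] I. M. Gelfand and G. E. Shilov. *Generalized Functions*, Vol. 1. Academic Press, 1964.
- [Hei25] O. Heinävaara. Tracial joint spectral measures. *Invent. Math.*, 2025.
- [JLLS23] A. Jambulapati, J. R. Lee, Y. P. Liu and A. Sidford. Sparsifying sums of norms. *FOCS*, 2023.
- [Li26] Y. Li. A near-optimal lower bound for $\ell_p$-subspace embeddings. arXiv:2608.14201, 2026.
- [LMW26] H. Lin, V. Mirrokni and D. P. Woodruff. Nearly optimal strong coresets for $\ell_p$ subspace approximation. arXiv:2608.26047, 2026.
- [LW16] Y. Li and D. P. Woodruff. On approximating functions of the singular values in a stream. *STOC*, 2016.
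- [LWW21] Y. Li, R. Wang and D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. *SIAM J. Comput.*, 2021.
- [NNR20] M. Naszódi, F. Nazarov and D. Ryabogin. Fine approximation of convex bodies by polytopes. *Amer. J. Math.*, 2020.
- [NPS20] A. Naor, G. Pisier and G. Schechtman. Impossibility of dimension reduction in the nuclear norm. *Discrete Comput. Geom.*, 2020.
- [Pot17] A. Potechin. A note on amortized branching program complexity. *CCC*, 2017.
- [RV20] O. Regev and T. Vidick. Bounds on dimension reduction in the nuclear norm. *Geometric Aspects of Functional Analysis*, 2020.
- [Sch14] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press, 2014.
- [Tal90] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.*, 1990.
- [WY24] D. P. Woodruff and T. Yasuda. Coresets for multiple $\ell_p$ regression. arXiv:2406.02432, 2024.

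## A Missing proofs for applications

*Proof of Theorem 1.7.* Use the construction of Proposition 4.2 with $k=d-2$. Choose $R$ so that $\Lambda=C_pR^{p+1}=1/(8\varepsilon)$. The claim is trivial if $R<1$, so assume that $R\ge1$, and let $n=\mathcal L_k(R)$.

Let $E_\sigma$ be the real span of $I$ and the $k+1$ coefficients of the affine map $Y_\sigma$. Its dimension is at most $d$. Pass to real matrices as in Section 2, halving $\nu$ so that (5) still holds.

Suppose that every $E_\sigma$ has an embedding $\Psi_\sigma$ into $\mathbb R^{m\times m}$ as in the theorem. Define a linear map $A_\sigma:\mathbb R^d\to\mathbb R^{m\times m}$ by
$$A_\sigma(1,x,c)=\Psi_\sigma(Y_\sigma(x)-cI).$$
On the $dm^2$-dimensional space of all linear maps $\mathbb R^d\to\mathbb R^{m\times m}$, define the seminorm
$$[A]=\max_x\Big(\int\|A(1,x,c)\|_p^p\,d|\nu|(c)\Big)^{1/p},$$
where $x$ ranges over the $n$ lattice points. By (5), $[A_\sigma]^p\le2\Lambda$ and
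$$\sigma(x)\int\|A_\sigma(1,x,c)\|_p^p\,d\nu(c)\ge1-\varepsilon\Lambda\ge\tfrac12 .$$

Let $\beta=(4\Lambda)^{1/p}$. If $\sigma\ne\tau$, the corresponding integrals differ by at least $1$ at some $x$. The inequality $|u^p-v^p|\le p|u-v|\max(u,v)^{p-1}$ and Hölder's inequality then give
$$1\le p\,[A_\sigma-A_\tau]\,\beta^{p-1}.$$
The $2^n$ maps $A_\sigma$ therefore lie in a ball of radius $\beta$, at pairwise distance at least $\beta/(4p\Lambda)$. The volume bound for packings, applied modulo the kernel of the seminorm, yields
$$2^n\le(1+8p\Lambda)^{dm^2}=(1+p/\varepsilon)^{dm^2}.$$
Taking $E$ to be the space $E_\sigma$ that requires the largest $m$ proves the theorem. ∎
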